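\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ln}{\hat{\Lambda}_n}
\newcommand{\yn}{\|\mathbf{y}\|_n}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Averaged Kernel Conjugate Gradient]{Faster Convergence of Kernel Conjugate Gradient for Functional Linear Regression by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $L^2$ error of the kernel conjugate gradient method for the slope of a functional linear model. Under a source condition of order $\alpha$ and eigenvalue decay $i^{-1/s}$, the known rate is $n^{-\alpha/(1+s+2\alpha)}$. We show that a convex combination of the same iterates attains the faster rate $n^{-\alpha/(1+2\alpha)}$. It needs no decay condition, no knowledge of $\alpha$, and $O(n^{1/4}\sqrt{\log n})$ iterations in expectation. The new rate is minimax for every kernel and every admissible $s$. We also prove that no single iterate, however it is chosen, improves the old exponent in the worst case.
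\end{abstract}
\maketitle

\section{Introduction}
\noindent
The functional linear regression (FLR) model \cite{RD} links a scalar response to a random function by
\[
Y=\int_S X(z)\beta^*(z)\,dz+\epsilon .
\]
Here $S\subset\mathbb{R}^d$ is compact, $\beta^*\in L^2(S)$ is unknown, and $\E\|X\|_{L^2}^2<\infty$. The noise $\epsilon$ is centered, independent of $X$, and has variance $\sigma^2<\infty$. We want to recover $\beta^*$ in the $L^2$ norm from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Yuan and Cai \cite{YC} and Cai and Yuan \cite{CY} estimated $\beta^*$ in a reproducing kernel Hilbert space (RKHS). When the kernel operator $T$ and the covariance operator $C$ need not commute, the usual hypotheses are a source condition of order $\alpha$ and a decay $i^{-1/s}$ of the eigenvalues of $T^{1/2}CT^{1/2}$. They lead to the rate $n^{-\alpha/(1+s+2\alpha)}$. This was obtained for Tikhonov regularization in the RKHS norm in \cite{ZZLL} and in the $L^2$ norm in \cite{BMS}, and for general spectral regularization in \cite{GSS2}. The matching lower bounds concern the RKHS norm. Faster $L^2$ rates are proved in \cite{YC,BMS,GSS2} under commutativity or alignment of $T$ and $C$.

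The conjugate gradient (CG) method avoids matrix inversion and is regularized by early stopping \cite{BK}. Gupta, Sivananthan and Sriperumbudur \cite[Theorem 3.1]{GSS} proved the $L^2$ rate $n^{-\alpha/(1+s+2\alpha)}$ for kernel CG in the FLR model, with a stopping threshold that depends on $\alpha$ and $s$. Related work treats functional partial least squares \cite{BCT} and compares the prediction errors of CG and gradient flow \cite{HR,HRS}.

In this paper we improve the theorem of \cite{GSS} to the rate
\[
n^{-\frac{\alpha}{1+2\alpha}},
\]
under fewer assumptions and without knowledge of $\alpha$ or $s$ (Theorem \ref{main}). We show that this is the minimax $L^2$ rate under the assumptions of \cite{GSS} (Theorem \ref{minimax}). Our estimator is a weighted average of the CG iterates. This change is needed: in the worst case even the best iterate, chosen with knowledge of $\beta^*$, has the old exponent (Theorem \ref{single}).

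The gain comes from the fact that $T$ has finite trace. The squared $L^2$ loss is therefore a summable mixture of squared errors of linear functionals, for which rates of this form are familiar \cite{Do,CH,JS}. A single iterate cannot use this fact, because its residual may concentrate on one direction. We borrow several tools. The weights come from the correspondence of Karlin and McGregor \cite{KM} between orthogonal polynomials and birth--death processes. They give a Krylov approximation of a matrix function, in the spirit of \cite{HL,GS}. The final selection uses the method of Goldenshluger and Lepski \cite{GL}. The iteration count uses the classical combination of deflation and Chebyshev polynomials \cite{AL}; see also \cite{BCT}.

Section \ref{prelim} describes the iterates and their averages. Section \ref{results} contains the assumptions and the three theorems. The lemmas used in their proofs are collected in Section \ref{supp}.

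\section{Preliminaries and Notations}\label{prelim}
\noindent
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(S)$, and $a\lesssim b$ for an inequality up to a constant factor. Let $\mathcal H$ be the RKHS of a continuous kernel $k$ on $S$. Let $J:\mathcal H\to L^2(S)$ be the inclusion, and put $T=JJ^*$ and $C=\E[X\otimes X]$. Then
\[
\tr T=\int_S k(z,z)\,dz<\infty,\qquad \tr C=\E\|X\|^2<\infty .
\]
With $Z_i=T^{1/2}X_i$, define
\[
\Lambda=T^{\frac12}CT^{\frac12},\quad \Ln=\frac1n\sum_{i=1}^n Z_i\otimes Z_i,\quad \hat h=\frac1n\sum_{i=1}^nY_iZ_i,\quad \yn^2=\frac1n\sum_{i=1}^nY_i^2 .
\]
The positive eigenvalues of $\Lambda$ and $\Ln$, in decreasing order, are $(\xi_i)$ and $(\hat\xi_i)$. Put $\mathcal N(\lambda)=\tr(\Lambda(\Lambda+\lambda I)^{-1})$ and $\kappa=\tr T\cdot\tr C$. The trace norm of $C^{1/2}T^{1/2}$ is at most the product of the Hilbert--Schmidt norms of its factors. Hence
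\begin{equation}\label{trace}
\sum_i\xi_i^{1/2}\le\kappa^{1/2},\qquad \tr\Lambda\le\kappa,\qquad \mathcal N(\lambda)\le\tfrac12(\kappa/\lambda)^{1/2}.
\end{equation}

Let $\mu$ be the spectral measure of $\Ln$ at $\hat h$, so that $\|\phi(\Ln)\hat h\|^2=\int\phi^2d\mu$. Its support consists of $n_\gamma\le n$ positive points. If $Uf=n^{-1/2}(\langle Z_i,f\rangle)_{i\le n}$, then $\Ln=U^*U$ and $\hat h=n^{-1/2}U^*(Y_i)_{i\le n}$. It follows that $\int x^{-1}d\mu\le\yn^2$, and so
\begin{equation}\label{small}
\mu([0,x])\le x\yn^2\qquad(x>0).
\end{equation}
For $0\le m\le n_\gamma$, let $p_m(x)=1-xq_m(x)$ minimize $\int p^2d\mu$ among the polynomials of degree at most $m$ with $p(0)=1$. Viewed in $L^2(S)$, the CG iterate of \cite{GSS} is
\[
\hat\beta_m=T^{\frac12}q_m(\Ln)\hat h .
\]
The residual $\|p_m(\Ln)\hat h\|$ vanishes at $m=n_\gamma$, and the iterates are constant from then on. We use the following standard facts; the last one is due to Nemirovskii.

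\begin{lemma}[{\cite{BK}; see also \cite[Section 2]{GSS}}]\label{poly}
Let $1\le m\le n_\gamma$.
\begin{enumerate}
\item $p_m$ has $m$ simple roots $0<x_{1,m}<\dots<x_{m,m}\le\|\Ln\|_{op}$.
\item $\int x\,p_m q\,d\mu=0$ for every polynomial $q$ of degree less than $m$.
\item $\int p_m^2\,d\mu\le\mu([0,x_{1,m}])$.
\end{enumerate}
\end{lemma}

Put $\rho_m=|p_m'(0)|^{-1}=(\sum_j1/x_{j,m})^{-1}$. Since $p_m(x)=\prod_j(1-x/x_{j,m})$,
\begin{equation}\label{rho}
\rho_m\le x_{1,m}\le m\rho_m,\qquad (1-x/\rho_m)_+\le p_m(x)\le e^{-x/\rho_m}\quad(0\le x\le x_{1,m}).
\end{equation}
Orthogonality and the normalization $p_j(0)=1$ give the recurrence
\begin{equation}\label{rec}
-xp_j=a_j(p_{j+1}-p_j)+b_j(p_{j-1}-p_j),\qquad 0\le j<n_\gamma,
\end{equation}
with $b_0=0$. The leading coefficient of $p_j$ has sign $(-1)^j$, so $a_j>0$. Computing $\int x^2p_jp_{j-1}d\mu$ in two ways gives $b_j\int xp_{j-1}^2d\mu=a_{j-1}\int xp_j^2d\mu$, so $b_j>0$ for $j\ge1$. In the algorithm, $1/a_j$ is the step size and $b_j/a_j$ is the momentum.

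For $m\le n_\gamma$, let $Q_m$ be the tridiagonal matrix indexed by $\{0,\dots,m\}$ whose row $j<m$ has entries $b_j,\,-(a_j+b_j),\,a_j$ in columns $j-1,\,j,\,j+1$, and whose last row is zero. It generates a birth--death process absorbed at $m$. The numbers
\[
w_{m,j}(t)=(e^{tQ_m})_{0j},\qquad 0\le j\le m,\quad t\ge0,
\]
are therefore nonnegative and sum to one. We define the averaged iterates
\[
\bar\beta_{m,t}=\sum_{j=0}^m w_{m,j}(t)\hat\beta_j=T^{\frac12}\bar q_{m,t}(\Ln)\hat h,\qquad \bar q_{m,t}=\sum_{j=0}^m w_{m,j}(t)q_j .
\]
Finally, let $G_t(x)=\int_0^te^{-vx}dv$ be the gradient flow filter, and let $\zeta=\frac1n\sum_i\epsilon_iZ_i$.

\section{The Main Result}\label{results}
\noindent
We work with the three assumptions of \cite{GSS}.

\medskip\noindent\textbf{Assumption 1.} (\textit{Source Condition}) For some $\alpha>0$ and $g\in L^2(S)$, we have $\beta^*=T^{1/2}f^*$ with $f^*=\Lambda^\alpha g$.

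\medskip\noindent\textbf{Assumption 2.} (\textit{Decay Condition}) For some $s\in(0,1)$ and $c_1,c_2>0$, we have $c_1i^{-1/s}\le\xi_i\le c_2i^{-1/s}$ for all $i\ge1$.

\medskip
By \eqref{trace}, this assumption forces $s<\frac12$. Our error bound does not use it.

\medskip\noindent\textbf{Assumption 3.} (\textit{Fourth Moment Condition}) There is $c_0>0$ such that $\E\langle X,f\rangle^4\le c_0(\E\langle X,f\rangle^2)^2$ for all $f\in L^2(S)$.

\medskip
We stop the iteration at
\begin{equation}\label{stop}
m^*=\min\left\{m\ge0:\ \|p_m(\Ln)\hat h\|\le n^{-2}\yn\,p_m(-1/n)\right\}.
\end{equation}
The number $p_m(-1/n)$ is updated by \eqref{rec}, and $m^*\le n_\gamma$. Let $\mathcal G=\{1,2,4,\dots\}\cap[1,n]$ and write $\bar\beta_t=\bar\beta_{m^*,t}$. Given a level $\delta$ and a bound $\bar\sigma\ge\sigma$, set
\[
\omega(t)=\bar\sigma\sqrt{\frac{12\,t\tr T}{n\delta}},\qquad
H(t)=2\omega(t)+\max_{t'\in\mathcal G,\;t'\ge t}\big(\|\bar\beta_{t'}-\bar\beta_t\|-2\omega(t')\big)_+ .
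\]
Our estimator is $\bar\beta=\bar\beta_{\hat t}$, where $\hat t$ is the smallest minimizer of $H$ on $\mathcal G$. It is a convex combination of $\hat\beta_0,\dots,\hat\beta_{m^*}$.

\begin{theorem}\label{main}
Suppose Assumptions 1 and 3 hold, $n\ge3$ and $1/n\le\delta<1$. With probability at least $1-\delta$,
\[
\|\bar\beta-\beta^*\|\le c\,(\|g\|+\bar\sigma)\,(n\delta)^{-\frac{\alpha}{1+2\alpha}},
\]
where $c$ depends only on $\alpha$, $c_0$ and upper bounds for $\tr T$ and $\tr C$. Moreover $\E m^*\lesssim(n\log^2n)^{1/4}$. If Assumption 2 also holds, then $\E m^*\lesssim(n\log^2n)^{s/(1+2s)}$.
\end{theorem}

\begin{proof}
Since $\hat h=\Ln f^*+\zeta$ and $1-xG_t(x)=e^{-tx}$, for $t\in\mathcal G$ we have
\[
\|\bar\beta_t-\beta^*\|\le\underbrace{\|T^{\frac12}G_t(\Ln)\zeta\|}_{\text{Term-1}}+\underbrace{\|T^{\frac12}e^{-t\Ln}\Lambda^\alpha g\|}_{\text{Term-2}}+\underbrace{\|T^{\frac12}(\bar q_{m^*,t}-G_t)(\Ln)\hat h\|}_{\text{Term-3}}.
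\]
Each of the next three bounds holds for all $t\in\mathcal G$ at once, outside an event of probability at most $\delta/3$.

\smallskip\noindent\textit{Estimation of Term-1:} By Lemma \ref{noise}, it is at most $\omega(t)$.

\smallskip\noindent\textit{Estimation of Term-2:} By Lemma \ref{bias}, it is $\lesssim\|g\|\,(t^{-\alpha}+(n\delta)^{-\alpha/(1+2\alpha)})$.

\smallskip\noindent\textit{Estimation of Term-3:} By Lemma \ref{avg} and \eqref{stop}, it is at most $e\|T\|_{op}^{1/2}\yn/n$. We have $\E\yn^2\le\sigma^2+\kappa^{1+2\alpha}\|g\|^2$. By Markov's inequality, the term is $\lesssim(\sigma+\|g\|)(n\delta)^{-1/2}$.

\smallskip
Thus, with probability at least $1-\delta$, we have $\|\bar\beta_t-\beta^*\|\le B(t)+\omega(t)$ for all $t\in\mathcal G$, where
\[
B(t)=c'(\|g\|+\bar\sigma)\big(t^{-\alpha}+(n\delta)^{-\frac{\alpha}{1+2\alpha}}\big).
\]
Since $B$ decreases and $\omega$ increases, $\|\bar\beta_{t'}-\bar\beta_t\|\le2B(t)+2\omega(t')$ for $t'\ge t$. Hence $H(t)\le2B(t)+2\omega(t)$. The definition of $H$ also gives $\|\bar\beta_{t'}-\bar\beta_t\|\le H(t)+H(t')$ for all $t,t'\in\mathcal G$. So for every $t\in\mathcal G$,
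\[
\|\bar\beta_{\hat t}-\beta^*\|\le2H(t)+B(t)+\omega(t)\le5\big(B(t)+\omega(t)\big).
\]
Choosing $t\in\mathcal G$ with $t\le(n\delta)^{1/(1+2\alpha)}<2t$ proves the error bound.

For the number of iterations, Lemma \ref{iter} and \eqref{kyfan} give
\[
\E m^*\le\sum_i\min\{1,\xi_i/v\}+6\sqrt{nv}\log n+1,\qquad 1/n\le v\le1 .
\]
By \eqref{trace}, the sum is at most $(\kappa/v)^{1/2}$; take $v=(n\log^2n)^{-1/2}$. Under Assumption 2 the sum is $\lesssim v^{-s}$; take $v=(n\log^2n)^{-1/(1+2s)}$, which lies in $[1/n,1]$ for large $n$.
\end{proof}

None of the exceptional events in this proof involves $\bar\sigma$. Hence $\bar\sigma$ may be random, if $\mathbb P(\bar\sigma<\sigma)$ is added to the failure probability. For $\bar\sigma=\sqrt2\,\yn$, this probability tends to zero by the law of large numbers.

We turn to lower bounds. Fix $k$, $\alpha$ and $s$ for which Assumption 2 can be met, say by a covariance operator $C_0$ of finite trace. (For example, $k(z,z')=\min\{z,z'\}$ on $[0,1]$ and Brownian motion give $s=\frac14$.) Rescale $C_0$ so that the eigenpairs $(\xi_j^0,e_j)$ of $\Lambda_0=T^{1/2}C_0T^{1/2}$ satisfy $\xi_j^0\ge j^{-1/s}$. Let $\mathcal M$ be the class of models that satisfy Assumptions 1--3 with
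\[
\|g\|\le1,\quad c_1=2^{-1-1/s},\quad c_2=1,\quad c_0=9,\quad \tr C\le\tr C_0,\quad \epsilon\sim N(0,1).
\]
Theorem \ref{main} holds uniformly over $\mathcal M$.

\begin{theorem}\label{minimax}
There is $c>0$ such that, for large $n$ and every estimator $\tilde\beta$,
\[
\sup_{P\in\mathcal M}P\big(\|\tilde\beta-\beta^*\|\ge c\,n^{-\frac{\alpha}{1+2\alpha}}\big)\ge\tfrac14 .
\]
If $c$ is replaced by $c(\log n)^{-1/(2s)}$, this remains true for one Gaussian law of $X$ that does not depend on $n$.
\end{theorem}

\begin{proof}
Put $u=n^{-1/(1+2\alpha)}$. Take a design from Lemma \ref{design} with independent standard normal $\gamma_j$, and suppose that $\theta_l\in[u/2,u]$ for some $l$. The samples with $g=0$ and $g=e_l$ have Kullback--Leibler divergence $n\theta_l^{1+2\alpha}/2\le\frac12$. By Pinsker's inequality, every test between them errs with probability at least $\frac14$ under one of the two. By \eqref{coercive}, the two slopes are at distance $\gtrsim l^{-1/(2s)}u^\alpha$.

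For the first claim, take $l=2$, $\theta_2=u$ and $\theta_j=j^{-1/s}$ for $j\ne2$. For the second, take $\theta_j=j^{-1/s}$ for odd $j$, $\theta_{2j}=\min\{(2j)^{-1/s},2^{-j}\}$, and $l=2\lceil\log_2(1/u)\rceil$.
\end{proof}

The next theorem applies to every stopping rule, including randomized and oracle rules.

\begin{theorem}\label{single}
For every $\tau>0$ there are models $P_n\in\mathcal M$ such that
\[
P_n\Big(\min_{m\ge0}\|\hat\beta_m-\beta^*\|\ge n^{-\frac{\alpha}{1+s+2\alpha}-\tau}\Big)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,\frac1{20}]$ with $(2+4/s)\eta<1/(1+s+2\alpha)$ and $(14+2/s)\eta\le\tau$. Put $K=n^\eta$ and $N=\lceil7K^3\log n\rceil$. Let $u$ be the power of two with $u\le n^{-1/(1+s+2\alpha)}<2u$. Throughout, $n$ is large, so that $2N\le K^4$ and $K^2u\le(2N)^{-1/s}$. We write $a\preceq b$ if $a\le(\log n)^cb$, with $c$ independent of $n$, $m$ and the sample.

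Split the indices into three blocks and choose eigenvalues as follows:
\[
\begin{array}{ll}
I_0=\{2\}, & \theta_2=u,\\[2pt]
I_1=\{4,6,\dots,2N\}, & \theta_{2j}=K^2u\,(1-K^{-3})^{j-2},\\[2pt]
I_2=\mathbb N\setminus(I_0\cup I_1),\quad & \theta_j=j^{-1/s}\text{ rounded down to a power of two.}
\end{array}
\]
Thus $I_2$ carries large clusters of equal eigenvalues, and $I_1$ carries a fine grid of single eigenvalues. Let $\iota$ be uniform on $\{0,1,2\}$ and let $\gamma_j'$ be standard normal, all independent. Set $\gamma_j=\sqrt3\,\gamma_j'\mathbf 1\{j\in I_\iota\}$. These variables are orthonormal, and
\[
\E\Big(\sum_jr_j\gamma_j\Big)^4=9\sum_{l=0}^2\Big(\sum_{j\in I_l}r_j^2\Big)^2\le9\Big(\sum_jr_j^2\Big)^2 .
\]
Lemma \ref{design}, with $g=e_2$, gives a model $P_n\in\mathcal M$ in which $f^*=u^\alpha e_2$. Let $V_l$ be the closed span of $\{e_j:j\in I_l\}$. Each $Z_i$ lies in one of these three spaces, so $\Ln$ leaves them invariant.

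We work on the event of Lemma \ref{spec}. For $m=0$ the error is $\|\beta^*\|\gtrsim u^\alpha$. Now fix $1\le m\le n_\gamma$, and write $p=p_m$ and $\rho=\rho_m$. Let $\hat e\in V_1$ be one of the eigenvectors in Lemma \ref{spec}(d), with eigenvalue $y$. Then
\[
\langle q_m(\Ln)\hat h-f^*,\hat e\rangle=\frac{1-p(y)}{y}\langle\hat h,\hat e\rangle .
\]
Together with \eqref{coercive}, this gives
\begin{equation}\label{probe}
\|\hat\beta_m-\beta^*\|\gtrsim K^{-4-2/s}\,\frac{|1-p(y)|}{\sqrt{ny}} .
\end{equation}

\smallskip\noindent\textit{Case 1: $\rho\ge Ku$.} The eigenvalue of $\Ln$ on $V_0$ is at most $2u\le\rho$. At this point $0\le q_m\le1/\rho$, by \eqref{rho}. Lemma \ref{spec}(e) gives $|\langle q_m(\Ln)\hat h,e_2\rangle|\preceq u^\alpha/K$. Since $\langle f^*,e_2\rangle=u^\alpha$, \eqref{coercive} shows that the error is $\gtrsim u^\alpha$.

\smallskip\noindent\textit{Case 2: $\rho\le1/n$.} If $\rho\ge n^{-4}$, use Lemma \ref{spec}(d) to choose $y\in[\rho/2,\rho]$. Then $p(y)\le e^{-1/2}$ by \eqref{rho}. If $\rho<n^{-4}$, then $x_{1,m}\le n^{-3}$, and Lemma \ref{poly}(3) and \eqref{small} give $\int p^2d\mu\le2n^{-3}$. Choose $y\in[\frac1{2n},\frac1n]$. Then $p(y)^2K^{-8}y/n\le2n^{-3}$, so $|p(y)|\le\frac12$. In both situations, \eqref{probe} shows that the error is $\gtrsim K^{-4-2/s}$.

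\smallskip\noindent\textit{Case 3: $1/n<\rho<Ku$.} Insert the eigenvalue $y\le K\rho$ of Lemma \ref{growth} into \eqref{probe}. Since $s<\frac12$, $\rho\le1$ and $u^{2\alpha}\le(nu^{1+s})^{-1}$, we get
\[
\|\hat\beta_m-\beta^*\|\succeq K^{-\frac{23}2-\frac2s}\min\big\{(n\rho^{1+s})^{-\frac12},\,\rho^{s-\frac12}\big\}\ge K^{-13-\frac2s}u^\alpha .
\]

In every case the error is at least $K^{-14-2/s}n^{-\alpha/(1+s+2\alpha)}$ for large $n$.
\end{proof}

Theorems \ref{main} and \ref{minimax} identify $n^{-\alpha/(1+2\alpha)}$ as the minimax $L^2$ rate in probability over $\mathcal M$. For every $\alpha$ and $s$, it is faster by a power of $n$ than the $L^2$ rate given by \cite{ZZLL,BMS,GSS,GSS2} under these assumptions. The lower bounds in \cite{ZZLL,GSS2} are not affected, since they concern other losses. Theorem \ref{single} shows that the exponent of \cite{GSS} cannot be improved for a single iterate. Both of our lower bounds are worst-case statements, and a particular pair $(T,C)$ may allow faster rates.

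\section{Supplementary Results}\label{supp}
\noindent
The first five lemmas give the upper bounds. The last three are used for the lower bounds.

\begin{lemma}\label{moments}
Under Assumption 3, for every bounded operator $A$ and every $v>0$,
\begin{align}
\E\|A(\Ln-\Lambda)A^*\|_{HS}^2&\le\frac{c_0}{n}\big(\tr A\Lambda A^*\big)^2,\label{hs}\\
\E\sum_i\min\{\hat\xi_i,v\}&\le\sum_i\min\{\xi_i,v\}.\label{kyfan}
\end{align}
\end{lemma}
\begin{proof}
By independence, the left side of \eqref{hs} is at most $\E\|AZ_1\|^4/n$. Expand $\|AZ_1\|^2$ in an orthonormal basis. The Cauchy--Schwarz inequality and Assumption 3 then give $\E\|AZ_1\|^4\le c_0(\E\|AZ_1\|^2)^2$.

Let $\Pi$ project onto the eigenvectors of $\Lambda$ with eigenvalues above $v$, and let $j$ be its rank. Ky Fan's maximum principle gives
\[
\sum_i\min\{\hat\xi_i,v\}\le jv+\sum_{i>j}\hat\xi_i\le jv+\tr((I-\Pi)\Ln).
\]
Taking expectations proves \eqref{kyfan}.
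\end{proof}

The next lemma removes the effective dimension from the variance. It covers the whole grid without a logarithmic loss.

\begin{lemma}\label{noise}
With probability at least $1-\delta/3$,
\[
\|T^{\frac12}G_t(\Ln)\zeta\|^2\le\frac{12\sigma^2\,t\tr T}{n\delta}\qquad\text{for all }t\in\mathcal G .
\]
\end{lemma}
\begin{proof}
Given the design, $\E[\zeta\otimes\zeta]=\sigma^2\Ln/n$. Since $G_t(x)\le\min\{t,1/x\}$ and $\mathcal G$ is dyadic,
\[
\phi(x):=\sum_{t\in\mathcal G}\frac{xG_t(x)^2}{t}\le\sum_{t\in\mathcal G}\min\Big\{tx,\frac1{tx}\Big\}\le4 .
\]
Therefore
\[
\E\sum_{t\in\mathcal G}\frac1t\|T^{\frac12}G_t(\Ln)\zeta\|^2=\frac{\sigma^2}{n}\E\tr\big(T\phi(\Ln)\big)\le\frac{4\sigma^2\tr T}{n}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{bias}
Let Assumption 3 hold and let $n\delta\ge1$. With probability at least $1-\delta/3$,
\[
\|e^{-t\Ln}\Lambda^\alpha\|_{op}\lesssim t^{-\alpha}+(n\delta)^{-\frac{\alpha}{1+2\alpha}}\qquad\text{for all }t>0 .
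\]
The constant depends only on $\alpha$, $c_0$ and an upper bound for $\kappa$.
\end{lemma}
\begin{proof}
Suppose first that $\alpha\le\frac12$. Take $\lambda=3c_0\kappa/(n\delta)$ and $A=(\Lambda+\lambda I)^{-1/2}$. By \eqref{hs} and \eqref{trace}, we have $\|A(\Ln-\Lambda)A\|_{op}\le\frac12$, except with probability at most $c_0\kappa/(n\lambda)=\delta/3$. On this event $\Lambda\le2(\Ln+\lambda I)$. Since $x^{2\alpha}$ is operator monotone, $\|(\Ln+\lambda I)^{-\alpha}\Lambda^\alpha\|_{op}\le2^\alpha$. Hence
\[
\|e^{-t\Ln}\Lambda^\alpha\|_{op}\le2^\alpha\sup_{x\ge0}e^{-tx}(x+\lambda)^\alpha\lesssim t^{-\alpha}+(n\delta)^{-\alpha}.
\]

Now let $\alpha>\frac12$. By \eqref{hs} with $A=I$, we have $\Delta:=\|\Ln-\Lambda\|_{HS}\le\kappa(3c_0/(n\delta))^{1/2}$ with probability at least $1-\delta/3$. If $\alpha\le1$, then $\|\Ln^\alpha-\Lambda^\alpha\|_{op}\le\Delta^\alpha$ by \cite[Section X.1]{Bh}. If $\alpha>1$, this norm is at most $\alpha(\kappa+\Delta)^{\alpha-1}\Delta$, because Lipschitz functions of self-adjoint operators are Lipschitz in the Hilbert--Schmidt norm with the same constant. Thus
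\[
\|e^{-t\Ln}\Lambda^\alpha\|_{op}\le\sup_{x\ge0}x^\alpha e^{-tx}+\|\Ln^\alpha-\Lambda^\alpha\|_{op}\lesssim t^{-\alpha}+(n\delta)^{-\min\{\alpha,1\}/2}.
\]
Finally, $\min\{\alpha,1\}/2\ge\alpha/(1+2\alpha)$ when $\alpha>\frac12$.
\end{proof}

The following lemma is a truncated form of the Karlin--McGregor representation \cite{KM}, with a computable remainder.

\begin{lemma}\label{avg}
For $0\le m\le n_\gamma$ and $0\le t\le n$,
\[
\|(\bar q_{m,t}-G_t)(\Ln)\hat h\|\le e\,t\,\frac{\|p_m(\Ln)\hat h\|}{p_m(-1/n)} .
\]
\end{lemma}
\begin{proof}
Put $\bar p_t=\sum_jw_{m,j}(t)p_j=1-x\bar q_{m,t}$. By \eqref{rec}, $Q_m$ maps the column vector $(p_0,\dots,p_m)$ to $-x(p_0,\dots,p_{m-1},0)$. Hence $\partial_t\bar p_t=-x\bar p_t+x\,w_{m,m}(t)p_m$, with $\bar p_0=1$. Solving this equation gives
\begin{equation}\label{duhamel}
\bar p_t(x)=e^{-tx}+xp_m(x)\int_0^te^{-(t-v)x}w_{m,m}(v)\,dv .
\end{equation}
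Every $p_j(-1/n)$ is at least $1$. So, for $t\le n$, evaluating \eqref{duhamel} at $x=-1/n$ yields
\[
w_{m,m}(t)\,p_m(-1/n)\le\bar p_t(-1/n)\le e^{t/n}\le e .
\]
For $x>0$, \eqref{duhamel} now gives $|\bar q_{m,t}(x)-G_t(x)|\le e\,t\,|p_m(x)|/p_m(-1/n)$. Square this and integrate against $\mu$.
\end{proof}

\begin{lemma}\label{iter}
For $n\ge2$ and $1/n\le v\le1$,
\[
m^*\le\#\{i:\hat\xi_i>v\}+\lceil6\sqrt{nv}\log n\rceil .
\]
\end{lemma}
\begin{proof}
Let $m$ be the right side. We may assume $m<n_\gamma$. Put $\lambda=1/n$ and $l=\lceil6\sqrt{nv}\log n\rceil$. With $\mathsf T_l$ the Chebyshev polynomial of degree $l$, define
\[
P(x)=\frac{\mathsf T_l(1-2x/v)}{\mathsf T_l(1+2\lambda/v)}\prod_{\hat\xi_i>v}\frac{1-x/\hat\xi_i}{1+\lambda/\hat\xi_i}.
\]
Then $\deg P=m$, $P(-\lambda)=1$, and $P$ vanishes at every eigenvalue above $v$. We have $\mathsf T_l(1+2z)\ge\frac12e^{l\sqrt z}$ for $0\le z\le1$, so $|P|\le2n^{-6}$ on $[0,v]$. By \eqref{small}, $\int P^2d\mu\le4n^{-12}\yn^2$.

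Let $\tilde p=p_m/p_m(-\lambda)$. The polynomial $P-\tilde p$ is divisible by $x+\lambda$. By Lemma \ref{poly}(2), it is orthogonal to $\tilde p$ for the measure $\frac{x}{x+\lambda}d\mu$. Consequently
\[
\int\frac{x}{x+\lambda}\,\tilde p^2\,d\mu\le\int P^2d\mu\le4n^{-12}\yn^2 .
\]
Put $a=n^{-4}/2$. If $x_{1,m}\le a$, then $\int\tilde p^2d\mu\le a\yn^2$ by Lemma \ref{poly}(3) and \eqref{small}. Otherwise $|\tilde p|\le1$ on $[0,a]$, and
\[
\int\tilde p^2d\mu\le a\yn^2+(1+\lambda/a)\,4n^{-12}\yn^2\le n^{-4}\yn^2 .
\]
In both cases $m$ satisfies the inequality in \eqref{stop}.
\end{proof}

The next lemma builds models in $\mathcal M$ by lowering eigenvalues of $\Lambda_0$.

\begin{lemma}\label{design}
Let $0<\theta_j\le j^{-1/s}$ for all $j$, with $\theta_j\ge\frac12j^{-1/s}$ for odd $j$. Let $\gamma_j$ be centered orthonormal random variables such that $\E(\sum r_j\gamma_j)^4\le9(\sum r_j^2)^2$ for all square-summable $(r_j)$. Then there is a design $X$ that meets the requirements of $\mathcal M$, with
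\[
T^{\frac12}X=\sum_j\theta_j^{1/2}\gamma_je_j,\qquad \Lambda=\sum_j\theta_j\,e_j\otimes e_j .
\]
Moreover, for every $f\in L^2(S)$ and every unit vector $\varphi$ in the span of $e_1,\dots,e_l$,
\begin{equation}\label{coercive}
\|T^{\frac12}f\|\ge\|C_0\|_{op}^{-1/2}\,l^{-\frac1{2s}}\,|\langle f,\varphi\rangle| .
\end{equation}
\end{lemma}
\begin{proof}
The vectors $\psi_j=(\xi_j^0)^{-1/2}C_0^{1/2}T^{1/2}e_j$ are orthonormal, and $T^{1/2}C_0^{1/2}\psi_j=(\xi_j^0)^{1/2}e_j$. Put
\[
X=\sum_j(\theta_j/\xi_j^0)^{1/2}\gamma_j\,C_0^{1/2}\psi_j .
\]
Then $\E\|X\|^2\le\sum_j\|C_0^{1/2}\psi_j\|^2\le\tr C_0$. The formulas for $T^{1/2}X$ and $\Lambda$ follow, as does Assumption 3. The $i$-th largest $\theta_j$ lies between $\frac12(2i)^{-1/s}$ and $i^{-1/s}$, which is Assumption 2. Finally, \eqref{coercive} follows from
\[
\|C_0\|_{op}\|T^{\frac12}f\|^2\ge\langle\Lambda_0f,f\rangle\ge l^{-1/s}\sum_{j\le l}\langle f,e_j\rangle^2 .\qedhere
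\]
\end{proof}

The last two lemmas concern the model $P_n$ and use the notation of the proof of Theorem \ref{single}. Let $\mathcal D$ be the set of powers of two in $[\frac1{16n},1]$. For $\lambda\in\mathcal D$, define the window
\[
W_\lambda=\big\{x:\ |x-\lambda|\le2\lambda^{1-s}n^{-1/2}\log n\big\}.
\]
Since $s<\frac12$, the relative widths of the windows tend to zero uniformly. In particular, the windows are disjoint for large $n$.

\begin{lemma}\label{spec}
With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] $\|\Ln\|_{op}\le2$, $\yn^2\le2$, and $\mu([0,x])\preceq x^{1-s}/n$ for all $x\ge1/n$.
\item[(b)] $\mu([x/8,x/2])\succeq x^{1-s}/n$ for $1/n\le x\le K^2u$.
\item[(c)] Every eigenvalue of $\Ln$ on $V_0\oplus V_2$ that is at least $1/n$ lies in a window.
\item[(d)] $V_1$ has an orthonormal basis of eigenvectors $\hat e$ of $\Ln$, whose eigenvalues $y$ satisfy $K^{-8}y/n\le\langle\hat h,\hat e\rangle^2\preceq y/n$. For $n^{-5}\le x\le K^2u$, one of these eigenvalues lies in $[(1-3K^{-3})x,x]$.
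\item[(e)] The eigenvalue $\hat u$ of $\Ln$ on $V_0$ lies in $W_u$, and $|\langle\hat h,e_2\rangle|\preceq u^{1+\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first locate the eigenvalues. Apply \eqref{hs} with $A=(\Lambda+\lambda I)^{-1/2}$, noting that $\mathcal N(\lambda)\lesssim\lambda^{-s}$. By Markov's inequality and a union bound, with probability $1-O(1/\log n)$,
\[
\pm(\Ln-\Lambda)\le\lambda^{-s}n^{-1/2}\log n\;(\Lambda+\lambda I)\qquad\text{for all }\lambda\in\mathcal D .
\]
Apply the min--max principle on $V_0$ and on $V_2$. If the $i$-th eigenvalue of $\Lambda$ on the block is $\lambda\in\mathcal D$, then that of $\Ln$ lies in $W_\lambda$. If it is smaller than $\min\mathcal D$, then that of $\Ln$ is smaller than $1/n$. This proves (c) and $\hat u\in W_u$.

Next apply \eqref{hs} with $A$ equal to $\Lambda^{-1/2}$ on $V_1$ and to zero on its complement. With probability tending to one, the ordered eigenvalues of $\Ln$ on $V_1$ match those of $\Lambda$ up to a relative error $Nn^{-1/2}\log n\le K^{-3}$. The latter form a geometric progression with ratio $1-K^{-3}$, from $K^2u$ down to at most $n^{-6}$. So one of them lies in $[(1-2K^{-3})x,(1-K^{-3})x]$, and the second part of (d) follows. We also obtain $\|\Ln\|_{op}\le2$.

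By \eqref{kyfan} and a union bound, with probability $1-O(1/\log n)$,
\begin{equation}\label{count}
\sum_i\min\{\hat\xi_i,v\}\le v^{1-s}\log^2n\qquad\text{for all powers of two }v\in[1/n,4].
\end{equation}
Also $\yn^2\to1$ in probability, since $\E\langle X,\beta^*\rangle^2=u^{1+2\alpha}\to0$.

Now condition on the design. Choose orthonormal eigenvectors $\hat e_i$ for the positive eigenvalues of $\Ln$, each lying in one block. Since $\zeta\sim N(0,\Ln/n)$,
\[
\langle\hat h,\hat e_i\rangle=\hat\xi_i\langle f^*,\hat e_i\rangle+(\hat\xi_i/n)^{1/2}\nu_i ,
\]
where the $\nu_i$ are independent standard normal variables, at most $n$ in number. The first summand vanishes outside $V_0$. With probability tending to one, all $\nu_i^2$ are at most $4\log n$. Since $NK^{-4}\to0$, we may also assume $|\nu_i|\ge K^{-4}$ whenever $\hat e_i\in V_1$. This completes (d). It also gives (e), because $1/n\lesssim u^{1+2\alpha}$. Part (a) follows from \eqref{count} and $u^{2+2\alpha}\le u^{1-s}/n$.

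Finally, each $\lambda\in\mathcal D$ with $\lambda\le K^2u$ has multiplicity $n_\lambda\gtrsim\lambda^{-s}$ on $V_2$. By Chebyshev's inequality, the corresponding $\nu_i^2$ have sum at least $n_\lambda/2$, except with probability $8/n_\lambda$. These probabilities add up to $O((K^2u)^s)\to0$. Thus $\mu(W_\lambda)\gtrsim\lambda^{1-s}/n$ for all such $\lambda$. Choosing $\lambda\in(x/6,x/3]$ proves (b).
\end{proof}

We now show that the residual polynomial is large at one of the single eigenvalues. We use A.~A.~Markov's inequality: every polynomial $P$ satisfies
\begin{equation}\label{markov}
\max_{[0,a]}|P'|\le\frac{2(\deg P)^2}{a}\max_{[0,a]}|P| .
\end{equation}

\begin{lemma}\label{growth}
On the event of Lemma \ref{spec}, let $p=p_m$ and $\rho=\rho_m$, and suppose $1/n<\rho<Ku$. Then $\Ln$ has an eigenvalue $y\le K\rho$ on $V_1$ with
\[
|1-p(y)|\succeq K^{-7}\min\{\rho^{-s/2},\,n^{1/2}\rho^s\}.
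\]
\end{lemma}
\begin{proof}
Write $x_j=x_{j,m}$ and $M=\max_{[0,K\rho]}|1-p|$. By \eqref{rho}, $M>\frac12$, and the maximum is attained in $[\rho/2,K\rho]$.

\smallskip\noindent\textit{Step 1: Reduction to a bound on $M$.} The coefficient of $z^l$ in $p(\rho z)$ has modulus at most $1/l!$. Truncate this polynomial after degree $\lceil8K\rceil+2$. On $[0,K]$, the remainder and its first two derivatives are bounded by $\sum_{l>8K}K^l/l!\le1$. Applying \eqref{markov} twice to the truncation gives
\begin{equation}\label{deriv}
\max_{[0,K\rho]}|p'|\lesssim KM/\rho,\qquad\max_{[0,K\rho]}|p''|\lesssim K^2M/\rho^2 .
\end{equation}
By Lemma \ref{spec}(d), an eigenvalue $y\le K\rho$ on $V_1$ lies within $3K^{-2}\rho$ of the maximizer. By \eqref{deriv}, $|1-p(y)|\ge M/2$. It therefore suffices to prove the stated bound for $M$.

\smallskip\noindent\textit{Step 2: Mass between consecutive roots.} For $1\le j<m$, put
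\[
\pi_j(x)=\frac{p(x)^2}{(1-x/x_j)(1-x/x_{j+1})}.
\]
Lemma \ref{poly}(2) gives $\int x\pi_j\,d\mu=0$. Outside $(x_j,x_{j+1})$ we have $\pi_j\ge0$, and on $[0,\rho/2]$ we have $\pi_j\ge p^2\ge\frac14$. So Lemma \ref{spec}(b) yields
\begin{equation}\label{mass}
\int_{(x_j,x_{j+1})}x|\pi_j|\,d\mu\succeq\frac{\rho^{2-s}}{n}.
\end{equation}
Let $D$ be the number of roots in $[0,K\rho]$. They all lie in $[\rho,K\rho]$.

\smallskip\noindent\textit{Step 3: The case $D>2\log_2K+7$.} The windows and the gaps between them divide $[\rho,K\rho]$ into at most $2\log_2K+7$ intervals. Hence some $I=(x_j,x_{j+1})\subset[\rho,K\rho]$ lies in one window or in one gap. On $I$ we have $|p(x)|\le\frac12\max_I|p''|\,(x-x_j)(x_{j+1}-x)$. By \eqref{deriv}, this gives $|\pi_j|\lesssim K^6M^2|I|^2/\rho^2$ on $I$. Then \eqref{mass} implies
\[
\rho^{2-s}/n\preceq K^7M^2|I|^2\mu(I)/\rho .
\]
If $I$ lies in a window, then $|I|\preceq K\rho^{1-s}n^{-1/2}$ and $\mu(I)\preceq K\rho^{1-s}/n$. Hence $M\succeq K^{-5}n^{1/2}\rho^s$. If $I$ lies in a gap, then only $V_1$ contributes to $\mu(I)$, by Lemma \ref{spec}(c). So $\mu(I)\preceq NK\rho/n\preceq K^4\rho/n$. Since $|I|\le K\rho$, we get $M\succeq K^{-7}\rho^{-s/2}$.

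\smallskip\noindent\textit{Step 4: The case $D\le2\log_2K+7$.} We show that $M>n$, which is more than we need. Suppose instead that $M\le n$. We first claim that
\begin{equation}\label{far}
\sum_{j>D}\frac1{x_j}\preceq\frac1{K\rho}.
\end{equation}
This is clear if $m\le D+2$. Otherwise put $\Sigma=\sum_{j\ge D+3}1/x_j$. All roots lie in $[1/n,2]$, so on $(x_{D+1},x_{D+2})$ we have
\[
|\pi_{D+1}|\le(2n)^{2D+1}e^{-2K\rho\Sigma}.
\]
Also $\int x\,d\mu\le8$ by \eqref{small}. Comparison with \eqref{mass} gives $K\rho\Sigma\lesssim(D+1)\log n$, which proves \eqref{far}.

Let $P(x)=\prod_{j\le D}(1-x/x_j)$. By \eqref{far}, $\frac12|P|\le|p|\le|P|$ on $[0,K^{1/2}\rho]$. In particular $|P|\le6n$ there. The same bound gives $\sum_{j\le D}1/x_j\ge1/(2\rho)$, so $D\ge1$ and $x_1\le2D\rho$. By Lemma \ref{poly}(3) and Lemma \ref{spec}(a),
\begin{equation}\label{upper}
\int p^2d\mu\preceq\rho^{1-s}/n .
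\end{equation}

Let $D'$ be the number of roots in $[0,K^{1/4}\rho]$. The coefficient of $x^{D'}$ in $P$ has modulus at least $(K^{1/4}\rho)^{-D'}$. Applying \eqref{markov} $D'$ times on $[0,K^{1/2}\rho]$ bounds this modulus by $6n\,(2D^2K^{-1/2}/\rho)^{D'}$. Thus $(K^{1/4}/(2D^2))^{D'}\le6n$, and $D'\le10/\eta$ for large $n$.

Since $D'$ is bounded and $K\to\infty$, there is $x\in[K^{1/8}\rho,K^{1/5}\rho]$ such that $[x/16,x]$ contains no root. On $[x/8,x/2]$, each of the first $D'$ factors of $P$ has modulus at least $\frac12$. The product of the other factors is at least $1-DK^{-1/20}\ge\frac12$. Hence $|p|\ge2^{-D'-2}$ on this interval, and Lemma \ref{spec}(b) gives
\[
\int p^2d\mu\succeq K^{(1-s)/8}\rho^{1-s}/n .
\]
For large $n$, this contradicts \eqref{upper}.
\end{proof}

\end{document}
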